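\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}

\title{Polynomial-Time Nucleation under Sparse Control\\ in Kawasaki Dynamics at Fixed Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
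We study controlled nucleation in the two-dimensional Ising lattice gas, on the full configuration space and at any fixed subcritical temperature. The gas follows Kawasaki dynamics in an open box of radius $L$ at supersaturation $\eps\ge0$. At each time of a Poisson process, a controller may force one nearest-neighbour exchange. Without control, the worst-case expected time to come within a fixed tolerance of the liquid density is exponential in $R\asymp\min\{L,1/\eps\}$, up to powers of $L$. We prove that $O(1+\eps L)$ forced exchanges per sweep make this time polynomial in $L$. When the box is a fixed multiple of the critical length $1/\eps$, a bounded number of interventions per sweep therefore removes the nucleation barrier. The policy imitates a weak potential well that expands on a schedule independent of the configuration. Among policies that imitate a potential constant in time, the lowest barrier attainable with $r$ interventions per sweep lies between $cRe^{-Cr}$ and $CRe^{-cr}$, up to $O(\log L)$. The main tool is an estimate showing that an equilibrium droplet can be dragged across the lattice in polynomial time.
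\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

A supersaturated vapour condenses only after a droplet of liquid has reached a critical size. For the lattice gas with Kawasaki dynamics in a fixed open box, this transition is well understood as the inverse temperature $\beta$ tends to infinity \cite{BHN,HOS}. Classical nucleation theory concerns a different regime, in which the temperature is fixed and the supersaturation $\eps$ is small. The critical droplet then has radius of order $1/\eps$. For Glauber dynamics in this regime, the waiting time is known to be exponential in $1/\eps$, with a sharp constant \cite{GMV,SS98}.

A recent line of work asks how an external controller can speed up such transitions. De Jongh, Boucherie and van Lieshout \cite{JBL} formulated the question as a Markov decision process (MDP) for spin-flip dynamics, and de Jongh, Spitoni and Cirillo \cite{JSC} studied two seeds at zero temperature. Baldassarri and de Jongh \cite{BJ} introduced the conservative problem, in which an action is a single particle exchange. Their theorems concern a reduced process. Its states are single rectangles, and its transition probabilities are motivated by the limit $\beta\to\infty$ in a fixed box. They leave open the treatment of several clusters, the relation to the original dynamics, and the design of simple policies for large systems.

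Behind these problems lies a basic question: can a controller who makes a vanishing fraction of the moves remove the barrier of the actual dynamics? At fixed temperature the answer is not evident. The boundary of a droplet of radius $n$ undergoes order $n$ thermal jumps per sweep. A controller with boundedly many moves per sweep cannot undo them, so a policy that builds the droplet particle by particle is not available.

\subsection{Main contributions}

We answer this question at every subcritical temperature, without reducing the state space.

Theorem \ref{thm1} gives a policy that uses $O(1+\eps L)$ exchanges per sweep and reaches the liquid density, within a fixed tolerance, in expected time $L^C$ from any initial configuration. Suppose that $\eps L$ is a large constant, so that the box is a fixed multiple of the critical droplet. Then the controller acts once in order $L^2$ attempted thermal moves, and the time drops from $e^{\Theta(L)}$ to a power of $L$. Each decision uses only the occupation variables next to one bond.

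Theorem \ref{thm2} concerns policies that imitate one fixed potential, and places no restriction on $\eps L$. It gives upper and lower bounds of the same form: the best barrier decreases exponentially with the control rate. In particular, for small $\eps$, a rate of order $\log(1/\eps)$ gives polynomial time in arbitrarily large boxes. No fixed potential of bounded rate can match Theorem \ref{thm1}.

The proofs have three main ingredients.
\begin{itemize}
\item \emph{Dragging.} A droplet held in a weak well follows a unit translation of the well in polynomial time (Proposition \ref{drag}). No mixing estimate for the droplet is needed. Its large contours have linear growth at all scales above $\log n$, so they can be translated piece by piece while cut in only $O(\log n)$ places.
\item \emph{Growth.} A monotone spin dynamics dominates copies of the droplet dragged in all directions at once. This turns mobility into growth.
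\item \emph{Retention.} Kawasaki dynamics is not monotone, so we must exclude separately that the droplet is lost when the well is widened. A well with a deep centre and a shallow rim lets us do this through a pointwise bound on the law of the process.
\end{itemize}

The closest result on interface dynamics is the polynomial mixing theorem of Ganguly and Gheissari \cite{GG} for the zero-field Ising model with plus boundary conditions, which improves the quasi-polynomial bound of \cite{LMST}. It concerns the disappearance of a droplet, whereas we need growth against surface tension. We use its statement once, to erase the initial configuration in Theorem \ref{thm1}, and we claim no priority for techniques that Section \ref{sec:drag} may share with its proof.

Several other ideas are borrowed. Biasing by a potential is the idea of umbrella sampling \cite{TV}. The critical role of fields decaying like $1/|x|$ in equilibrium appears in \cite{BCCP}. The complementary configuration in Section \ref{sec:drag} follows Jerrum and Sinclair \cite{JS}, and the exchange of disagreement components follows van den Berg \cite{vdB}. Time-averaged laws with small Dirichlet form are used in \cite{GPV,LMRRW}, and annealing without worst-case mixing is studied in \cite{HJLWZ,HMRW}.

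\subsection{Outline}

Section \ref{sec:model} defines the controlled dynamics and states the two theorems. Section \ref{sec:proof} contains the proofs. Section \ref{sec:concl} discusses what remains open.

\section{Model and results}\label{sec:model}

\subsection{The Markov decision process}

Distances are taken in the supremum norm $|\cdot|$. Write $S_n=\{x\in\Z^2:|x|\le n\}$, $\partial S_n=\{x:|x|=n\}$ and $S_n(z)=z+S_n$. Let $\Lambda=S_L$ and $\Lambda_0=S_{L-1}$. As in \cite{BJ,HOS}, the energy of $\eta\in\{0,1\}^\Lambda$ is
\[
H(\eta)=-U\sum_{\{x,y\}\subset\Lambda_0}\eta(x)\eta(y)+\Delta\sum_{x\in\Lambda}\eta(x),
\]
where $U>0$ and the first sum runs over nearest-neighbour bonds. We assume throughout that
\[
\eps:=2U-\Delta\in[0,U),\qquad \beta>\beta_c:=\frac2U\log(1+\sqrt2).
\]
Each bond of $\Lambda$ proposes an exchange of its occupation variables at rate one. Each site of $\partial S_L$ proposes a creation or an annihilation at rate one. A proposal $\eta\to\eta'$ is accepted with probability $e^{-\beta[H(\eta')-H(\eta)]_+}$. One unit of time, or \emph{sweep}, corresponds to order $L^2$ steps of the discrete-time chain in \cite{BJ}.

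The decision epochs form an independent Poisson process of rate $r$. At an epoch the controller may force the exchange along one bond of $\Lambda$, or do nothing. The controller cannot create particles. A \emph{policy} $\pi$ may depend on time, on the past and on extra randomness.

At fixed temperature the liquid contains vacancies, so the target is defined by its density. Let $m_*>0$ be the spontaneous magnetization of the Ising model with coupling $J=\beta U/4$. The liquid density is $\rho_+=(1+m_*)/2$. For $\delta\in(0,m_*/4)$ put
\[
\cL=\Big\{\eta:\sum_{x\in\Lambda}\eta(x)\ge(\rho_+-\delta)|\Lambda|\Big\},\qquad \tau=\inf\{t\ge0:\eta_t\in\cL\}.
\]
The cost of a policy is $\max_\eta\E^\pi_\eta[\tau]$.

\subsection{Trap policies}

A \emph{trap} is a function $W:\Lambda\to\mathbb R$ that vanishes on $\partial S_L$. Its \emph{rate} is the sum over bonds
\[
r(W)=\sum_{\{x,y\}\subset\Lambda}\big(e^{|W(x)-W(y)|}-1\big).
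\]
If $r(W)\le r$, the controller \emph{applies} $W$ as follows. At an epoch, the bond $\{x,y\}$ is selected with probability $(e^{|W(x)-W(y)|}-1)/r$, and no bond is selected with the remaining probability. If the exchange $\eta\to\eta'$ along this bond moves a particle to the endpoint with larger $W$, it is forced with probability $e^{-\beta[H(\eta')-H(\eta)]_+}$.

The total rate of a jump from $x$ to $y$ is then $e^{-\beta[H(\eta')-H(\eta)]_+}e^{[W(y)-W(x)]_+}$. Hence the controlled process is reversible with respect to
\[
\mu_W(\eta)\propto\exp\Big(-\beta H(\eta)+\sum_xW(x)\eta(x)\Big).
\]
We denote its expectation by $\E^W$ and its Dirichlet form by $\cE_W$. The trap $W=0$ gives the uncontrolled dynamics.

\subsection{The auxiliary spin dynamics}

For finite $\Omega\subset\Z^2$ and a field $g:\Omega\to\mathbb R$, let $\mu^\pm_{\Omega,g}$ be the Ising measure with weights $\exp(J\sum\sigma_x\sigma_y+\sum g_x\sigma_x)$ and all spins outside $\Omega$ equal to $\pm1$. The zero-field pure phases are $\pi^\pm$. We identify $\eta$ with $\sigma=2\eta-1$ on $\Lambda_0$, extended by $-1$. Under $\mu_W$ the sites of $\partial S_L$ are independent of everything else, and $\sigma$ has law
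\begin{equation}\label{field}
\mu^-_{\Lambda_0,g},\qquad g=(\beta\eps+W)/2 .
\end{equation}
The \emph{heat-bath dynamics} of a Gibbs measure $\mu$ resamples each site at rate one from its conditional law. Its Dirichlet form is $\cD(f)=\sum_x\mu(\operatorname{Var}_xf)$.

Paths of sites may take diagonal steps, and plus and minus \emph{clusters} are defined accordingly. Let $F(\sigma)$ be the set of dual edges that separate opposite spins. It is an even subgraph, and its connected components are the \emph{contours}. For a finite even subgraph $F$, let $\chi_F:\Z^2\to\{\pm1\}$ equal $1$ far away and change sign exactly across $F$. For a finite subgraph $G$ of the dual lattice, let $\mathsf P_G$ be the law on even subgraphs of $G$ with weights $e^{-2J|F|}$. If $Q$ is a rectangle, then $F(\sigma)$ has law $\mathsf P_{Q^*}$ under $\mu^-_{Q,0}$. Here $Q^*$ consists of the corners and sides of the unit squares centred in $Q$.

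We use the following known facts. Constants $c,C>0$ may change from line to line and never depend on $L$, $\eps$ or $r$.

\begin{itemize}
\item[(F1)] The Ising measures satisfy the FKG inequality and increase with the field and the boundary condition \cite{FV}. We drive all heat-bath dynamics by the same clocks and uniform variables. This preserves the order of processes with ordered initial states and fields, where a frozen spin counts as a field $\pm\infty$. Revealing a set of spins and the plus clusters that meet it leaves minus boundary conditions on the unrevealed sites. The same holds with the signs reversed.

\item[(F2)] A sample of $\mathsf P_G$ can be realized as a subset of the open edges of the free random-cluster model on $G$, with $q=2$ and a subcritical parameter \cite{GJ}. For this parameter, the centre of a wired box of radius $j$ is joined to its boundary with probability at most $Ce^{-cj}$ \cite{DRT}, and cluster sizes have exponential tails \cite{Hut}. Thus the number of vertices in the contour through a given vertex has an exponential tail, uniformly in $G$. It follows that, under minus boundary conditions and a nonpositive field, a site is joined to distance $j$ by a plus path with probability at most $Ce^{-cj}$. The same holds with the signs reversed.

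\item[(F3)] Under $\mathsf P_{G_1}\otimes\mathsf P_{G_2}$, two vertices $u,v$ are joined by a path of $F_1\cup F_2$ lying in $G_1\cap G_2$ with probability at most $Ce^{-c|u-v|}$. Indeed, $F_i$ is the odd part of a sourceless random current. Switching a path inside $G_1\cap G_2$, as in \cite{A82}, bounds the probability by a product of two high-temperature two-point functions.

\item[(F4)] Every zero-field Gibbs measure on $\Z^2$ is a mixture of $\pi^+$ and $\pi^-$ \cite{A80,Hig}. With $M_n=\sum_{x\in S_n}\sigma_x$, one has $\operatorname{Var}_{\pi^+}(M_n)\le Cn^2$ and $\pi^-(M_n\ge0)\le Ce^{-cn}$ \cite{CCS}.

\item[(F5)] In a rectangle with sides at most $j$, with any boundary condition and $|g|\le1$, the heat-bath dynamics has spectral gap at least $e^{-Cj}$ \cite{Mar}.

\item[(F6)] The heat-bath dynamics of $\mu^\pm_{S_n,0}$ has total variation mixing time at most $n^C$ for $n\ge2$ \cite[Theorem 1.1]{GG}.
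\end{itemize}

\subsection{Main results}

\begin{thm}\label{thm1}
Fix $U>0$, $\beta>\beta_c$ and $\delta\in(0,m_*/4)$. There are $C,L_0<\infty$ such that, for all $L\ge L_0$, $\eps\in[0,U)$ and $r\ge C(1+\eps L)$, some policy $\pi$ satisfies
\[
\max_\eta\E^\pi_\eta[\tau]\le L^C .
\]
This policy cycles through at most $C\log L$ traps, and changes trap at random times that are independent of the configuration.
\end{thm}

\begin{thm}\label{thm2}
Fix $U>0$, $\beta>\beta_c$ and $\delta\in(0,m_*/4)$. There are $c>0$ and $C,L_0<\infty$ such that, for all $L\ge L_0$, $\eps\in[0,U)$ and $r\ge0$,
\[
L^{-C}\exp\big(cRe^{-Cr}\big)\;\le\;\inf_{W:\,r(W)\le r}\ \max_\eta\E^W_\eta[\tau]\;\le\;L^{C}\exp\big(CRe^{-cr}\big),
\]
where $R=\min\{L,U/\eps\}$.
\end{thm}

Suppose that $\eps L$ stays bounded. By Theorem \ref{thm2}, the cost is $e^{\Theta(L)}$ without control, and it remains so for the best single trap of bounded rate. By Theorem \ref{thm1}, a sequence of traps of bounded rate has polynomial cost. For general $\eps$ and $L$, Theorem \ref{thm2} gives polynomial cost at rate $C\log R$. The trap that achieves this is supported in a box of radius $O(R)$, however large $L$ is.

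\section{Proof of the main results}\label{sec:proof}

\subsection{Comparison with the heat-bath dynamics}

A \emph{censored} heat-bath dynamics of $\mu_W$ resamples $x\in\Lambda$ at a rate $a_x(\eta)\in\{0,1\}$ that does not depend on $\eta(x)$. It is reversible for $\mu_W$. The ordinary heat-bath dynamics is a special case.

\begin{lem}\label{compare}
Let $|W|\le C_W$. Apply $W$ from any initial law, and let $\bar\nu$ be the law at an independent time uniform in $[0,T]$. If $P$ is a composition of censored heat-bath dynamics of $\mu_W$ with total duration $t$, then
\[
\|\bar\nu P-\bar\nu\|_{TV}\le tL^CT^{-1/2},
\]
where $C$ depends only on $\beta$, $U$ and $C_W$.
\end{lem}

\begin{proof}
We first show that $\cD\le L^C\cE_W$ by the standard moving-particle argument. Suppose that $x$ is empty in $\eta$, and list the occupied sites to its right in the same row as $x_1,\dots,x_j$, from left to right. Put $x_0=x$. For $i=1,\dots,j$, move the particle at $x_i$ through empty sites to $x_{i-1}$. Then create a particle at the right end of the row and move it to $x_j$. This adds a particle at $x$ in $O(L)$ moves. Each intermediate configuration differs from $\eta$ in at most three sites, so its weight is comparable to that of $\eta$. A given move is used by at most $L^C$ pairs $(\eta,x)$, and all rates are bounded below. The Cauchy--Schwarz inequality gives the comparison.

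Let $f_t$ be the density of the process with respect to $\mu_W$. The relative entropy is initially at most $CL^2$, and it decreases at rate at least $\cE_W(\sqrt{f_t})$. Since $f\mapsto\cE_W(\sqrt f)$ is convex, the density $f$ of $\bar\nu$ satisfies $\cD(\sqrt f)\le L^C/T$. If $\mathcal G$ generates a censored dynamics, then
\[
\mu_W(|\mathcal Gf|)\le C\sum_x\mu_W\big(\operatorname{Var}_x\sqrt f\big)^{1/2}\le C\big(|\Lambda|\,\cD(\sqrt f)\big)^{1/2}.
\]
Markov kernels contract total variation. Integrating in time and adding over the factors of $P$ therefore proves the lemma.
\end{proof}

\subsection{Equilibrium estimates}

Let $D_k$ be the set of sites that are joined to distance $k$ by a minus path. A site $z$ is a \emph{seed of size $u$} if no minus path joins $S_{u+1}(z)$ to $z+\partial S_{2u}$.

\begin{lem}\label{seeds}
(a) For every $\theta>0$ there are $k$ and $c>0$ such that, for large $n$, zero field and any boundary condition on $S_n$,
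\[
\Pp\big(M_n+m_*|D_k\cap S_n|>(m_*+\theta)|S_n|\big)\le e^{-cn^2}.
\]
(b) There are $\theta_0,c_0>0$, depending only on $J$, with the following property. For every $k$, all large $u$, any field with values in $[0,1]$ and any boundary condition on $S_{2u}$,
\[
\Pp\big(0\text{ is not a seed of size }u,\ |D_k\cap S_{2u-k}|\le\theta_0u^2\big)\le e^{-c_0u}.
\]
\end{lem}

\begin{proof}
(a) Let $\Phi=\sigma_0+m_*\one\{0\in D_k\}$. Then $\pi^-(\Phi)\le0$, and (F2) gives $\pi^+(\Phi)\le m_*+\theta/4$ for large $k$. By (F4) and compactness, there is $j>k$ such that the mean of $\Phi$ in $S_j$ is at most $m_*+\theta/2$ under every boundary condition. Divide $S_n$ into squares of a fixed side much larger than $j$, separated by corridors of width one. In each square, sum the translates of $\Phi$ over the sites at distance more than $j$ from its complement. Given the corridors, these sums are bounded and independent. The omitted sites form a fraction at most $\theta/8$ of $S_n$, and $\Phi\le2$. Hoeffding's inequality gives (a).

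(b) We use a minimal section argument, as in \cite{BIV}. On the event in question, some $j\in[7u/4,2u-k]$ satisfies $|D_k\cap\partial S_j|\le5\theta_0u$. Change these spins to plus. In the new configuration, no minus path leads from $\partial S_j$ to distance $k$, but $S_{3u/2}$ still contains a minus path of diameter at least $u/3$.

For fixed $j$, such configurations have probability at most $Cu^2e^{-cu}$. To see this, reveal the spins outside $S_{j-1}$ and the minus clusters that meet them, and apply (F2). The modification changes weights by a factor at most $e^{C\theta_0u}$, and the modified set can be chosen in at most $u\sum_{i\le5\theta_0u}\binom{16u}{i}$ ways. For small $\theta_0$, the product of these three bounds is at most $e^{-c_0u}$.
\end{proof}

The next lemma says that a well of radius $n$ and depth $b/n$ holds a droplet and leaves the distant vapour intact. The phenomenon in part (a) is known from \cite{SS96}. We prove the form that we need.

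\begin{lem}\label{well}
There are $b>0$ and an integer $a\ge4$ such that the following holds for large $n$, with $g_z=(b/n)\one_{S_n(z)}$ and any rectangle $Q\supset S_n(z)$.
\begin{itemize}
\item[(a)] $\mu^-_{Q,g_z}(\sigma_z=1)\ge\mu^+_{S_n,b/n}(\sigma_0=1)-e^{-cn}$.
\item[(b)] Let $|x-z|\ge an$ and $j\le n$. Under $\mu^-_{Q,g_z}$, the site $x$ is joined to distance $j$ by a plus path with probability at most $Ce^{-cj}$.
\end{itemize}
\end{lem}

\begin{proof}
Take $z=0$. The field multiplies probabilities by at most $e^{18bn}$.

(a) By monotonicity we may take $Q=S_n$. Changing the boundary condition and using Jensen's inequality gives
\[
\mu^-_{S_n,0}\big(e^{bM_n/n}\big)\ge e^{-Cn}\mu^+_{S_n,0}\big(e^{bM_n/n}\big)\ge e^{-Cn+bm_*|S_n|/n}.
\]
Let $\theta=m_*\theta_0/100$. It follows that $\mu^-_{S_n,b/n}(M_n\le(m_*-\theta)|S_n|)\le e^{Cn-4\theta bn}$, which is at most $e^{-n}$ for large $b$. By Lemma \ref{seeds}(a), we have $|D_k\cap S_n|\le\theta_0|S_n|/50$ outside an event of probability $2e^{-n}$. By Lemma \ref{seeds}(b), the origin is therefore a seed of size $u=\lfloor n/2\rfloor$ with probability at least $1-e^{-cn}$. Reveal the spins outside $S_{2u-1}$ and the minus clusters that meet them. If the origin is a seed, it lies in an unrevealed subset of $S_n$ with plus boundary conditions. Monotonicity gives (a).

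(b) By (F2), a plus path leads from $S_n$ to the complement of $S_{(a-1)n}$ with probability at most $Cn^2e^{18bn-c(a-2)n}$. This is at most $e^{-n}$ for large $a$. Reveal the spins in $S_n$ and the plus clusters that meet them. The unrevealed region has zero field and minus boundary conditions, so (F2) applies there.
\end{proof}

\subsection{Dragging a droplet}\label{sec:drag}

Fix an integer $K\ge4a$. Call $z$ \emph{admissible} if $|z|\le(K-2a)n$, and put
\[
Q=S_{Kn},\qquad\mu_{n,z}=\mu^-_{Q,g_z}.
\]

\begin{prop}\label{drag}
There is $C=C(J,K)$ such that the following holds for large $n$ and admissible nearest neighbours $z,z'$. The heat-bath dynamics of $\mu_{n,z}$, started from $\mu_{n,z'}$, is within total variation distance $n^{-9}$ of $\mu_{n,z}$ at all times $t\ge n^C$.
\end{prop}

\begin{proof}
Write $\mu=\mu_{n,z}$, $\mu'=\mu_{n,z'}$ and $\mathbf e=z'-z$. An event is \emph{negligible} if its probability is $O(n^{-10})$. Let
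\[
s=(\log n)^3,\qquad \ell=\lceil C_0\log n\rceil,
\]
where $C_0$ is a large constant fixed in Steps 2 and 3. A contour is \emph{large} if its diameter is at least $s$, and \emph{small} otherwise. The \emph{skeleton} $\Gamma(\sigma)$ is the union of the large contours. We write $\mu(\Gamma)$ for the $\mu$-probability that the skeleton equals $\Gamma$.

We shall couple $\sigma\sim\mu$ with $\omega\sim\mu'$ and interpolate between them by local changes. The aim is that each intermediate configuration has density at most $n^C$ with respect to $\mu$.

\medskip\noindent\textbf{Step 1: the coupling.}
Let $Q'$ be a rectangle containing $Q$ and $Q+\mathbf e$. Under $\mu^-_{Q',g_{z'}}$, Lemma \ref{well}(b) shows that, outside a negligible event, no site outside $S_{an}(z')$ is joined to distance $s/3$ by a plus path. By (F1), we can couple this measure above $\mu'$ so that the samples differ only on plus clusters of the upper one that meet $Q'\setminus Q$. The plus sites along a contour belong to one cluster. Hence, outside a negligible event, both skeletons lie within distance $an+1$ of $z'$ and coincide.

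The same holds with $Q+\mathbf e$ in place of $Q$, and $\mu^-_{Q+\mathbf e,g_{z'}}$ is the translate of $\mu$. We can thus couple the skeletons so that $\Gamma(\omega)=\Gamma(\sigma)+\mathbf e$ outside a negligible event. Given the skeletons, sample $\sigma$ and $\omega$ independently. From now on we work on the event that the skeletons match, and write $\Gamma=\Gamma(\sigma)$. Since $\sum_x|g_z(x)-g_{z'}(x)|\le6b$, each matching pair satisfies
\begin{equation}\label{pair}
\Pp(\sigma,\omega)\le\frac{\mu(\sigma)\mu'(\omega)}{\mu(\Gamma)}\le C\,\frac{\mu(\sigma)\mu(\omega)}{\mu(\Gamma)} .
\end{equation}

\medskip\noindent\textbf{Step 2: linear growth of the skeleton.}
We claim that, outside a negligible event,
\begin{equation}\label{linear}
\text{every square of side $j\ge\ell$ contains at most $Cj$ vertices of $\Gamma$.}
\end{equation}
Let $\Omega$ be the intersection of such a square with $Q$, and replace the spins outside $\Omega$ by minus. The resulting law has density at most $e^{Cj}$ with respect to $\mu^-_{\Omega,0}$, because the boundary length and the total field are both $O(j)$. Every vertex of $\Gamma$ interior to $\Omega^*$ now lies on a contour that is large or meets the boundary of $\Omega^*$. Let $Y$ be the total number of vertices of such contours.

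Under $\mathsf P_{\Omega^*}$, reveal the contours through the vertices one at a time, starting with the boundary vertices. At each stage the remainder has law $\mathsf P_G$ for some $G$. By (F2), for small $c>0$,
\[
\mathsf P_{\Omega^*}\big(e^{cY}\big)\le C^{j}\big(1+Ce^{-cs}\big)^{|\Omega^*|}\le e^{Cj}.
\]
Thus $Y>C'j$ has $\mu$-probability at most $e^{-j}$ for a suitable $C'$. A union bound gives \eqref{linear} if $C_0\ge13$.

\medskip\noindent\textbf{Step 3: the small contours.}
Condition on $\Gamma$. Let $\Sigma$ be the vertex set of $\Gamma\cup(\Gamma+\mathbf e)$, and put $F_1=F(\sigma)\setminus\Gamma$ and $F_2=F(\omega)\setminus(\Gamma+\mathbf e)$. Partition the dual vertices into $k\times k$ \emph{tiles}. For a tile $T$, let $T^i$ be the set of vertices within distance $ik$ of $T$. Call $T$ \emph{bad} if
\begin{itemize}
\item[(i)] a contour of $F_1$ or of $F_2$ with diameter at least $k$ meets $T^1$, or
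\item[(ii)] a path of $F_1\cup F_2$ that avoids $\Sigma$ leads from $T$ to distance $k$ from $T$.
\end{itemize}
For any $p>0$, we claim that if $k$ and then $n$ are large, every set $\cT$ of tiles satisfies
\begin{equation}\label{peierls}
\Pp(\text{all tiles of $\cT$ are bad}\mid\Gamma)\le p^{|\cT|}.
\end{equation}

Reveal the contours of $F_1$ and $F_2$ that have a vertex at distance more than $2s$ from $\cT$. They are small, so they stay at distance more than $s$ from $\cT$. The remainder of $F_i$ has a law $\mathsf P_{G_i}$, tilted by the field and conditioned to have no large contour. By (F2), the conditioning event has $\mathsf P_{G_i}$-probability at least $1/2$. On that event the remainder affects at most $Cs^2|\cT|$ spins, so the tilt contributes a factor at most $e^{Cs^2|\cT|/n}$. At the cost of a factor $16^{|\cT|}$, we may therefore work under $\mathsf P_{G_1}\otimes\mathsf P_{G_2}$.

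Keep at least $|\cT|/64$ tiles whose sets $T^3$ are pairwise disjoint and nonadjacent. Sort them into three classes: (i) holds for $F_1$, (i) holds for $F_2$, or (ii) holds and (i) fails. Fix the sorting and consider its largest class, of size $j$.

For the first two classes, the random-cluster configuration in (F2) has an open path from each $T^1$ to distance $k/2$. Comparison with wired boundary conditions bounds the probability by $(Ck^2e^{-ck})^j$. For the third class, reveal the contours with a vertex outside the union of its sets $T^2$. If one of them meets some $T^1$, then (i) holds for that tile. Otherwise the remainder consists of independent pairs, one for each $T^2$, with laws $\mathsf P_G\otimes\mathsf P_{G'}$. Both $G$ and $G'$ contain all edges of $Q^*$ in $T^1$ that avoid $\Sigma$. By (F3), the probability is at most $(Ck^3e^{-ck})^j$. The left side of \eqref{peierls} is thus at most $48^{|\cT|}(Ck^3e^{-ck})^{|\cT|/192}$, which proves the claim.

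A \emph{blob} is a connected component of bad tiles, with diagonal adjacency allowed. Fix $p$ so that at most $(e^2p)^{-j}$ connected sets of $j$ tiles contain a given tile, and fix $k\ge3$ accordingly. By \eqref{peierls}, we can choose $C_0$ so that, outside a negligible event, every blob $\cC$ satisfies $k|\cC|<\ell$.

Let $\cK$ be the union of the components of $F(\sigma)\cup F(\omega)$ that meet $\Sigma$, and call the other components \emph{free}. A small contour or a free component with diameter at least $3k$ lies in one blob. Hence all of them have diameter less than $\ell$. Define
\[
\psi=\chi_{F(\sigma)\cap\cK}\;\chi_{F(\omega)\cap\cK}.
\]
The \emph{halo} consists of the points within distance $5k$ of $\Gamma$, together with the $2k$-neighbourhoods of the circumscribed rectangles of the blobs that come within distance $5k$ of $\Gamma$. We claim that
\begin{equation}\label{halo}
\text{the halo contains $\cK$ and the corners of all sites with $\psi=-1$.}
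\end{equation}
For a vertex $v$ of $\cK$, take a shortest path in $\cK$ from $v$ to $\Sigma$ and delete its last vertex. Either the rest has diameter less than $3k$, or all its tiles are bad. So $v$ is within distance $3k+2$ of $\Gamma$, or it lies in a blob within distance $2$ of $\Gamma$.

Next, $\chi_\Gamma\chi_{\Gamma+\mathbf e}$ equals $-1$ only at sites adjacent to $\Gamma$. Any other site with $\psi=-1$ is enclosed by a small contour of $\sigma$ or $\omega$ contained in $\cK$. If this contour has diameter less than $k$, the site is within distance $k$ of $\cK$. Otherwise the contour lies in a blob within distance $3k+2$ of $\Gamma$, and the site lies in the circumscribed rectangle of that blob. This proves \eqref{halo}.

\medskip\noindent\textbf{Step 4: cutting the box.}
Assume \eqref{linear}. For a set $I$ of dual vertices, define its \emph{load}
\[
V(I)=\sum_{v\in\Gamma}e^{-d(v,I)/(8k)},
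\]
where the sum runs over vertices. Consider a rectangle of sites whose longer side has length $j>3\ell$. A \emph{cut} is a dual segment that splits it perpendicularly to this side, within the middle third. There are at least $j/4$ cuts. A vertex at distance $d$ from the rectangle contributes at most $Ce^{-d/(16k)}$ to the sum of their loads. By \eqref{linear}, this sum is at most $Cj$. Hence at least half of the cuts have load at most a constant $C_1$.

Starting from $Q$, split every rectangle with a side longer than $3\ell$ along a uniformly chosen cut of load at most $C_1$. Given $\Gamma$, these choices are independent of $(\sigma,\omega)$. We obtain a binary tree of depth at most $C\log n$, whose leaves have sides in $[\ell,3\ell]$. Order the leaves by always taking the left or lower part first.

A \emph{branch} $\alpha$ is a sequence of cuts and choices of a part that leads to a leaf. It determines the \emph{seam} $I_\alpha$, which is the set of vertices on its cuts. It also determines the union $A_\alpha$ of its leaf and all earlier leaves. Let $q(\alpha)$ be the product, over the cuts of $\alpha$, of $2/(\text{number of cuts of the rectangle being split})$. This number does not depend on $\Gamma$, and
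\begin{equation}\label{q}
\Pp(\alpha\text{ occurs in the tree}\mid\Gamma)\le q(\alpha),\qquad\sum_\alpha q(\alpha)\le4^{C\log n}.
\end{equation}

Every branch of the tree has $V(I_\alpha)\le C\log n$. Its cuts divide $Q$ into rectangles with sides at least $\ell$. A square of side $j\le2\ell$ meets boundedly many of these rectangles, so it contains at most $Cj$ seam vertices.

Call a connected set $\cC$ of tiles \emph{relevant} if it comes within distance $5k$ of some $v\in\Gamma$ with $d(v,I_\alpha)\le8k|\cC|$. Let $Y_\alpha$ be the total number of tiles in relevant blobs. When all blobs satisfy $k|\cC|<\ell$, the halo contains at most $C(V(I_\alpha)+Y_\alpha)$ seam vertices. Summing \eqref{peierls} over families of disjoint relevant sets gives
\[
\E\big[e^{Y_\alpha}\mid\Gamma,\text{tree}\big]\le\prod_{\cC\text{ relevant}}\big(1+(ep)^{|\cC|}\big)\le\exp\Big(C\sum_{v\in\Gamma}\ \sum_{j\ge d(v,I_\alpha)/(8k)}e^{-j}\Big)\le n^C .
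\]
The tree has at most $|Q|$ branches. Outside a negligible event, all of them therefore satisfy $Y_\alpha\le C\log n$.

A \emph{label} is a branch or an integer $i\in\{0,\dots,|Q|\}$. For an integer label put $I_i=A_i=\emptyset$ and $q(i)=1$. The \emph{used} labels are the integers and the branches of the tree. Let $\ell'=\lceil C_2\log n\rceil$. A pair $(\sigma,\omega)$ is \emph{$\alpha$-regular} if
\begin{itemize}
\item[(R1)] $\Gamma(\omega)=\Gamma(\sigma)+\mathbf e$, and all small contours and free components have diameter less than $\ell$;
\item[(R2)] at most $\ell'$ vertices of $\Gamma$ are within distance one of $I_\alpha$;
\item[(R3)] at most $\ell'$ vertices of $I_\alpha$ belong to $\cK$ or are corners of sites with $\psi=-1$.
\end{itemize}
We have shown that, for large $C_2$ and outside a negligible event, the pair is regular for every used label.

\medskip\noindent\textbf{Step 5: the interpolation and its density.}
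Assume (R1). The product $\sigma\omega$ equals $\psi$ times the product, over the free components $G$, of the factors $\chi_{(F(\sigma)\triangle F(\omega))\cap G}$. Each factor, and also $\psi$, is constant on every nearest-neighbour component of the disagreement set $\{\sigma\ne\omega\}$. Call such a component an \emph{island} if $\psi=1$ on it. An island is enclosed by a free component, so its diameter is less than $\ell$.

No site of an island has a corner in $\cK$. Indeed, the factor of a free component $G$ is constant on the sites around a component of $\cK$. The constant is $1$, because that component has diameter at least $s$ and cannot be enclosed by $G$.

Order the sites of $Q$. For an integer label $i$, let $Z_i$ be the union of the islands whose first site is among the first $i$ sites. For a branch $\alpha$, let $Z_\alpha$ be the union of all islands and $\{\psi=-1\}\cap A_\alpha$. Define the \emph{hybrid} $\xi_\alpha$ and its complement $\xi'_\alpha$ by
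\[
(\xi_\alpha,\xi'_\alpha)=(\omega,\sigma)\ \text{ on }Z_\alpha,\qquad(\xi_\alpha,\xi_\alpha')=(\sigma,\omega)\ \text{ off }Z_\alpha .
\]
As $\alpha$ runs through the integers and then through the branches in order, $\xi_\alpha$ passes from $\sigma$ to $\omega$. Consecutive hybrids differ inside a rectangle with sides at most $3\ell$.

Fix $\alpha$ and an $\alpha$-regular pair, and write $\xi,\xi'$ for the two hybrids. A vertex of $Q^*$ off the seam is \emph{inside} if its surrounding sites in $Q$ belong to $A_\alpha$, and \emph{outside} otherwise. Adjacent vertices off the seam have the same type. Since islands stay away from $\cK$,
\begin{equation}\label{read}
\text{around a vertex of $\cK\setminus I_\alpha$, we have $\xi=\omega$ if it is inside and $\xi=\sigma$ if it is outside.}
\end{equation}
We need three estimates.

\smallskip\emph{Weights.} The exchange preserves the total field energy of the pair. On a bond $\{x,y\}$ it preserves the unordered pair $\{\sigma_x\sigma_y,\omega_x\omega_y\}$, unless both endpoints disagree and exactly one is exchanged. Such an exceptional bond crosses a cut and has $\psi=-1$ at its endpoints. By (R3) there are at most $2\ell'$ of them, so
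\begin{equation}\label{weights}
\mu(\sigma)\mu(\omega)\le e^{8J\ell'}\mu(\xi)\mu(\xi').
\end{equation}

\smallskip\emph{Recovering the pair.} At most $16^{\ell'}$ $\alpha$-regular pairs have given $(\xi,\xi',\Gamma)$. Indeed, $F(\xi)\cup F(\xi')$ agrees with $F(\sigma)\cup F(\omega)$ at every vertex off the seam. So $\cK$ can be explored from $\Sigma$, using four extra bits at each of its at most $\ell'$ seam vertices. The disagreement set and $F(\sigma)\triangle F(\omega)$ are unchanged by the exchange. Together with $\cK$, they determine $\psi$ and $Z_\alpha$, and hence the pair.

\smallskip\emph{Recovering the skeleton.} Let $\cR_\alpha(\xi)$ be the set of skeletons $\Gamma(\sigma)$ of the $\alpha$-regular pairs with hybrid $\xi$. Define $\cR'_\alpha(\xi')$ in the same way for the complement. We claim that
\begin{equation}\label{lists}
|\cR_\alpha(\xi)|\le16^{\ell'},\qquad|\cR'_\alpha(\xi')|\le16^{\ell'} .
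\end{equation}
Delete the seam vertices from $F(\xi)$ and keep the components of diameter at least $\ell$. Each lies in a component of $F(\sigma)\cup F(\omega)$, and hence in $\cK$ by (R1). By \eqref{read} and (R1), it is part of $\Gamma$ if it is outside, and part of $\Gamma+\mathbf e$ if it is inside. Translate the inside components by $-\mathbf e$. We obtain a subset of $\Gamma$ that is determined by $\xi$.

This subset meets every large contour. Indeed, by (R2) a large contour contains a path at distance at least two from the seam, with diameter at least $s/(\ell'+1)-2\ge\ell$. By \eqref{read}, this path or its translate appears in $F(\xi)$.

Now explore $\Gamma$ from this subset. At a vertex $v$ at distance at least two from the seam, \eqref{read} lets us read the edges of $\Gamma$ from $F(\xi)$, either at $v$ or at $v+\mathbf e$. Each of the at most $\ell'$ other vertices needs four bits. This proves the first bound in \eqref{lists}. The second follows by interchanging inside and outside.

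\smallskip
We combine the three estimates. Put $w_\alpha(\Gamma)=\mu\{\xi':\Gamma\in\cR'_\alpha(\xi')\}$. By \eqref{lists}, $\sum_\Gamma w_\alpha(\Gamma)\le16^{\ell'}$. By \eqref{q},
\[
\Pp\big(w_\alpha(\Gamma)>n^{C_3}\mu(\Gamma)\text{ for some used }\alpha\big)\le n^{-C_3}16^{\ell'}\sum_\alpha q(\alpha),
\]
which is negligible for large $C_3$. Let $\mathcal A$ be the event that, for all used labels, the pair is regular and $w_\alpha(\Gamma)\le n^{C_3}\mu(\Gamma)$. Its complement is negligible. By \eqref{pair}, \eqref{q}, \eqref{weights} and the two recovery bounds,
\begin{equation}\label{density}
\Pp(\mathcal A,\ \alpha\text{ used},\ \xi_\alpha=\xi)\le Cq(\alpha)\,e^{8J\ell'}16^{\ell'}\mu(\xi)\sum_{\substack{\Gamma\in\cR_\alpha(\xi)\\ w_\alpha(\Gamma)\le n^{C_3}\mu(\Gamma)}}\frac{w_\alpha(\Gamma)}{\mu(\Gamma)}\le q(\alpha)\,n^C\mu(\xi).
\end{equation}

\medskip\noindent\textbf{Step 6: conclusion.}
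For a function $f$ with $|f|\le1$, let
\[
h(\xi)=\sum_\Omega\big|f(\xi)-\mu(f\mid\xi\text{ off }\Omega)\big|,
\]
where $\Omega$ runs over the rectangles in $Q$ with sides at most $3\ell$. By (F5), $\mu(h)\le n^C\cD(f)^{1/2}$. Consecutive hybrids $\xi,\tilde\xi$ agree off one such rectangle, so $|f(\xi)-f(\tilde\xi)|\le h(\xi)+h(\tilde\xi)$. Summing along the interpolation and using \eqref{density} and \eqref{q}, we get
\[
|\mu(f)-\mu'(f)|\le Cn^{-10}+n^C\cD(f)^{1/2}.
\]
Take $f=P_t\varphi$, where $P_t$ is the heat-bath semigroup of $\mu$ and $|\varphi|\le1$. The spectral theorem gives $\cD(f)\le1/t$, and the proposition follows.
\end{proof}

\subsection{Growth by dragging}

We say that a random configuration \emph{dominates $\nu$ up to error $p$} if it can be coupled to lie above a sample of $\nu$ with probability at least $1-p$. From now on let
\[
\gamma=\delta/20,\qquad K=\lceil8a/\gamma\rceil,\qquad B=bK .
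\]

\begin{prop}\label{grow}
There are constants $C$ and $B'$ such that the following statements hold for a heat-bath dynamics $X$ when $n$ and $N$ are large.
\begin{itemize}
\item[(a)] Let $n=\lfloor u/K\rfloor$ and $S_u\subset\Omega\subset S_{2u}$. Suppose that $X$ runs in $\Omega$ with plus boundary conditions and field at least $b/n$. From any initial state, $X_t$ dominates $\mu_{n,0}$ up to error $C/n$ for every $t\ge n^C$.
\item[(b)] Let $Kn\le N$. Suppose that $X$ runs in a region containing $S_N$, with field at least $B/\max\{|x|,Kn\}$ on $S_N$, and that $X_0$ dominates $\mu_{n,0}$ up to error $p$. Then $X_t$ dominates $\pi^+$ on $S_{(1-\gamma)N}$ up to error $p+C/n$ for every $t\ge N^C$.
\item[(c)] Suppose that $X$ runs in a region containing $S_N$, with field at least $B'/\max\{|x|,1\}$ on $S_N$. From any initial state, $X_t$ dominates $\pi^+$ on $S_{(1-\gamma)N}$ up to error $\gamma$ for every $t\ge N^C$.
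\end{itemize}
\end{prop}

\begin{proof}
We begin with an observation about the vapour, valid for any fixed ratio in place of $K$. Let $Y$ be the stationary heat-bath dynamics of $\mu_{n,z}$. Suppose that $X$ has nonnegative field on $Q$, where some sites may be frozen to plus. Whatever $X_0$ is, for $t\ge n^C$,
\begin{equation}\label{far}
\Pp\big(X_t(x)\ge Y_t(x)\text{ for all }x\in Q\text{ with }|x-z|\ge an\big)\ge1-1/n .
\end{equation}
To prove this, let $\widetilde X$ be the zero-field dynamics in $\Omega_x=Q\cap S_j(x)$, where $j=\lceil C\log n\rceil$, with minus boundary and initial conditions. It lies below both $X$ and $Y$. Reveal the spins of $Y_t$ outside $\Omega_x$ and the plus clusters that meet them. Lemma \ref{well}(b) then gives $\Pp(Y_t(x)=1)\le\mu^-_{\Omega_x,0}(\sigma_x=1)+n^{-9}$. By (F5), $\widetilde X_t$ is within $n^{-9}$ of equilibrium. So $\widetilde X_t(x)=Y_t(x)$ with probability at least $1-2n^{-9}$, and \eqref{far} follows by a union bound.

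(a) Regard the sites outside $\Omega$ as frozen to plus. Use the ratio $4K$ in place of $K$, and take $z=(3Kn,0)$. Then $S_{an}(z)$ is disjoint from $\Omega$. By \eqref{far}, after time $n^C$ the process dominates $\mu^-_{S_{4Kn},g_z}$ up to error $1/n$. Move the well of the dominated process from $z$ to $0$ in unit steps, and apply Proposition \ref{drag} at each step. Its field never exceeds that of $X$, so the order is preserved. Finally, $\mu^-_{S_{4Kn},g_0}$ dominates $\mu_{n,0}$.

(b) Let $Y_0\sim\mu_{n,0}$ be coupled with $X_0$ as assumed. Let $Z$ be the stationary dynamics of $\mu^+_{S_{2Kn},b/n}$, coupled so that $Z_0\ge Y_0$. For each admissible $x$, let $X^x$ be a dynamics in $Q$ that starts from $Y_0$. Its well moves from $0$ to $x$ in unit steps, spends time $n^C$ at each position, and then stays at $x$.

We have $X^x\le Z$. The field of $X$ is at least $b/n$ on $Q$, so on the event $\{X_0\ge Y_0\}$ we also have $X^x\le X$ for all admissible $x$ simultaneously. By Proposition \ref{drag}, Lemma \ref{well}(a) and monotonicity, for $t\ge n^C$,
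\[
\Pp(X^x_t(x)=1)\ge\mu^+_{S_n,b/n}(\sigma_0=1)-Cn^{-8}\ge\Pp(Z_t(x)=1)-Cn^{-8}.
\]
Hence $X_t^x(x)=Z_t(x)$ with probability at least $1-Cn^{-8}$. A union bound gives
\begin{equation}\label{near}
\Pp\big(X_t\ge Z_t\text{ on }S_{(K-2a)n}\big)\ge1-p-1/n .
\end{equation}

Let $n\le n'\le2n$ with $Kn'\le N$, and let $Y'$ be the stationary dynamics of $\mu_{n',0}$, coupled below $Z$. Apply \eqref{near} on $S_{an'}$ and \eqref{far} on the rest of $S_{Kn'}$. This shows that $X_t$ dominates $\mu_{n',0}$ up to error $p+2/n$. The assumptions of (b) now hold at scale $n'$. Iterate up to the scale $\lfloor N/K\rfloor$, doubling at every step except possibly the last, and apply \eqref{near} once more. The errors add up to at most $C/n$. Since $Z_t$ dominates $\pi^+$ and $(K-2a)\lfloor N/K\rfloor\ge(1-\gamma)N$, this proves (b).

(c) Fix $n$ so that the term $C/n$ in (b) is at most $\gamma/2$. If $B'\ge B$ is large, then after a fixed time all spins of $S_{Kn}$ are plus with probability at least $1-\gamma/2$. Now apply (b).
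\end{proof}

We record one consequence of (F4) and Chebyshev's inequality:
\begin{equation}\label{liquid}
\text{if $\sigma$ dominates $\pi^+$ on $S_{(1-3\gamma)L}$ up to error $p$, then }\Pp(\eta\in\cL)\ge1-p-CL^{-2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

We specify each trap by its field $g$ in \eqref{field}, so that $W=2g-\beta\eps$ on $\Lambda_0$. Let $\mu^0$ be the measure $\mu_W$ that corresponds to $g=0$.

\medskip\noindent\textbf{The policy.}
Define
\[
\lambda=\lceil1/\gamma\rceil,\quad A_1=18B(\lambda+1)^2,\quad A=\max\{34B',4A_1+36\},\quad\theta_1=m_*\theta_0/900 .
\]
Choose $\zeta\in(0,1/100)$ with $c_0/(50\zeta)\ge2A+2$, and then put
\[
\kappa=\max\{2B/\zeta,\ (A+1)/\theta_1\}.
\]
The constant $n_*$ is chosen last and is large. Starting from $\lfloor(L-1)/(\lambda+1)\rfloor$, apply the map $n\mapsto\lceil n/2\rceil$ until a value $n_0\in[n_*,2n_*)$ is reached. The values obtained are the \emph{scales}.

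One cycle of the policy applies the following fields in order:
\begin{enumerate}
\item $g=0$;
\item $g(x)=\one_{S_{2n_0}}(x)\,B'/\max\{|x|,1\}$;
\item for each scale $n$, in increasing order,
\[
g=\frac\kappa n\,\one_{S_n}+\frac{2B}n\,\one_{S_{(\lambda+1)n}} .
\]
\end{enumerate}
Each field is applied for an independent time uniform in $[0,T]$, and the cycle is repeated indefinitely.

All these traps are uniformly bounded. The total variation of $g$ over the bonds is bounded, and the term $-\beta\eps$ adds $O(\eps L)$ along the boundary. Hence $r(W)\le C(1+\eps L)$ for each trap. Every heat-bath kernel used below has duration at most $L^C$. We take $T$ to be a power of $L$ so large that the error in Lemma \ref{compare} is at most $1/L$ for all of them.

It suffices to show that a cycle ends in $\cL$ with probability at least $1/2$, from any initial configuration.

\medskip\noindent\textbf{The invariant.}
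Let $G_n=\{M_n\ge(m_*-1/\kappa)|S_n|\}$. We show that, at the start of scale $n$, the law of the process is pointwise at least a sub-probability measure $\nu$, of mass close to one, such that
\begin{equation}\label{inv}
\nu\le e^{An}\,\one_{G_n}\,\mu^0\qquad\text{pointwise.}
\end{equation}
The evolution is linear in the initial law, so Lemma \ref{compare} can be applied to $\nu$ after normalization.

By (F6) and Lemma \ref{compare}, the law after stage (1) is within $2/L$ of $\mu^0$. Keep its pointwise minimum with $\mu^0$. In any stage, the measure $e^{\sum g_x\sigma_x}\mu^0$ is invariant, so a pointwise bound by a multiple of it is preserved. After stage (2), the retained measure is therefore at most $e^{2\sum g_x}\mu^0\le e^{An_0}\mu^0$. By Proposition \ref{grow}(c), Lemma \ref{compare} and (F4), restricting it to $G_{n_0}$ removes mass at most $\gamma+C/n_0+1/L$. This gives \eqref{inv} at scale $n_0$.

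\medskip\noindent\textbf{The droplet is retained.}
Assume \eqref{inv} at scale $n$, and let $\bar\nu$ be the image of $\nu$ at the end of this stage. The second term of the field contributes at most $A_1n$ to $|\sum g_x\sigma_x|$. Therefore
\[
\nu\le\exp\Big((A+A_1)n-\frac\kappa n\big(m_*-1/\kappa\big)|S_n|\Big)\,e^{\sum g_x\sigma_x}\mu^0 .
\]
The same bound holds for $\bar\nu$. Using $|S_n|\le9n^2$, we obtain
\begin{equation}\label{account}
\bar\nu\le\exp\Big((A+2A_1+9)n+\frac\kappa n\big(M_n-m_*|S_n|\big)\Big)\mu^0 .
\end{equation}
We discard three events, each of $\bar\nu$-mass at most $e^{-n}$.

First, take $k$ from Lemma \ref{seeds}(a) with $\theta=1/\kappa$, and discard the event in that lemma. By \eqref{account}, its mass is at most $e^{Cn-cn^2}$. On its complement $M_n\le(m_*+1/\kappa)|S_n|$, so that
\begin{equation}\label{next}
\bar\nu\le e^{(A+2A_1+18)n}\mu^0\le e^{3An/2}\mu^0 .
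\end{equation}

Second, discard $\{M_n<(m_*-\theta_1)|S_n|\}$. By \eqref{account}, its mass is at most $e^{3An/2-4\kappa\theta_1n}\le e^{-n}$. Since $1/\kappa\le\theta_1$, the remaining configurations satisfy
\begin{equation}\label{few}
|D_k\cap S_n|\le2\theta_1|S_n|/m_*\le\theta_0n^2/50 .
\end{equation}

Third, let $u=\lfloor\zeta n\rfloor$. Fix $N_0\ge(n/5u)^2$ disjoint, nonadjacent boxes $S_{2u}(z)\subset S_{n/2}$. The number $N_0$ is bounded in $n$. Discard the remaining configurations in which none of the centres is a seed of size $u$. By \eqref{few}, at least half of the boxes then satisfy the event in Lemma \ref{seeds}(b). Under $\mu^0$ the boxes are independent given the spins outside them. By \eqref{next}, the discarded mass is at most
\[
e^{3An/2}\,2^{N_0}e^{-c_0uN_0/2}\le2^{N_0}e^{3An/2-c_0n/(50\zeta)}\le e^{-n}.
\]
Thus $\bar\nu$ gives mass at most $3e^{-n}$ to the configurations with no seed among these centres.

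\medskip\noindent\textbf{The droplet has grown.}
For each of the centres $z$, let $\Omega_z(\sigma)$ be the set of sites of $S_{2u-1}(z)$ that have no neighbour, diagonal or otherwise, joined to $z+\partial S_{2u}$ by a minus path. Whether $x\in\Omega_z$ does not depend on $\sigma_x$. Changing a spin in $\Omega_z$ does not change $\Omega_z$, and the spins on its outer boundary are plus. If $z$ is a seed, then $\Omega_z\supset S_u(z)$.

Let $P$ be the kernel that first runs the heat-bath dynamics censored to $\bigcup_z\Omega_z$ for time $n^C$, and then runs the full heat-bath dynamics for time $n^C$. Start it from a configuration with a seed $z$, and put $\tilde n=\lfloor u/K\rfloor$. On $S_n$ the field is at least $\kappa/n\ge b/\tilde n$. On the rest of $S_{\lambda n}(z)$ it equals $2B/n\ge B/|x-z|$. So parts (a) and (b) of Proposition \ref{grow} apply, with centre $z$, scale $\tilde n$ and $N=\lambda n$. The output of $P$ therefore dominates $\pi^+$ on $S_{(1-2\gamma)\lambda n}$ up to error $C/n$.

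By Lemma \ref{compare}, $\bar\nu$ is nearly invariant under $P$. Hence the normalization of $\bar\nu$ itself dominates $\pi^+$ on this box up to error $C/n+1/L$, as long as the mass of $\nu$ is at least $1/2$.

The next scale $n'$ is $2n-1$ or $2n$. By (F4), restricting $\bar\nu$ to $G_{n'}$ removes mass at most $C/n+1/L$. Since $3n/2\le n'$, the bound \eqref{next} gives \eqref{inv} at scale $n'$. At the last scale we have $(1-2\gamma)\lambda n\ge(1-3\gamma)L$, and we use \eqref{liquid} instead.

The total mass lost in a cycle is at most $\gamma+C/n_*+C(\log L)/L$, with $C$ independent of $n_*$. This is less than $1/2$ when $n_*$ and then $L$ are large. A cycle lasts at most $CT\log L$, so the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm2}}

\noindent\textbf{Upper bound.}
For $1\le\rho\le R$, define
\[
W_\rho(x)=\Big[\frac{2B'}{\max\{|x|,\rho\}}-\beta\eps\Big]_+,\qquad x\in\Lambda_0 .
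\]
This trap is bounded and supported in $S_{CR}$. There are $O(j)$ bonds between $\partial S_j$ and $\partial S_{j+1}$. Inside $\Lambda_0$, the increment of $W_\rho$ across them is $O(j^{-2})$, and it vanishes for $j+1\le\rho$. The bonds leaving $\Lambda_0$ contribute $O(1)$ in total. Hence
\begin{equation}\label{rate}
r(W_\rho)\le C_4\big(1+\log(R/\rho)\big).
\end{equation}

The field of $W_1$ is at least $B'/\max\{|x|,1\}$ on $\Lambda_0$. By Proposition \ref{grow}(c), Lemma \ref{compare} and \eqref{liquid}, the controlled process hits $\cL$ by time $L^C$ with probability at least $1/2$, from every initial state. Thus $\max_\eta\E^{W_1}_\eta[\tau]\le L^C$.

Let $\lambda_W$ be the minimum of $\cE_W(f)/\mu_W(f^2)$ over nonzero $f$ that vanish on $\cL$. For uniformly bounded traps,
\[
\lambda_W^{-1}\le\max_\eta\E^W_\eta[\tau]\le CL^2\lambda_W^{-1}.
\]
The first inequality follows by starting from a quasi-stationary law. The second follows from $\Pp_\eta(\tau>t)\le\mu_W(\eta)^{-1/2}e^{-\lambda_Wt}$.

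Since $\sum_x|W_1(x)-W_\rho(x)|\le C\rho$, comparison of the measures and rates gives $\lambda_{W_\rho}\ge e^{-C\rho}\lambda_{W_1}$. In the same way, $\lambda_0\ge e^{-CR}\lambda_{W_1}$. If $r<2C_4$, take $W=0$. Otherwise take $W_\rho$ with $\rho=\max\{1,Re^{-r/(2C_4)}\}$, whose rate is at most $r$ by \eqref{rate}. In both cases the upper bound follows.

\medskip\noindent\textbf{Lower bound.}
From the empty box, the first creation takes expected time at least $1/(8L)$. We may therefore assume that $Re^{-Cr}\ge C'\log L$ for large constants $C$ and $C'$, since otherwise the bound is trivial. In particular $r\le L$.

Let $r(W)\le r$, extend $W$ by zero, and put $E_t=\{x:|W(x)|>t\}$. We first find a scale on which the trap is weak everywhere. Summing over $\rho\in\{1,2,4,\dots\}$, and using the isoperimetric inequality and the coarea formula, we get
\[
\sum_\rho\frac1\rho\max_z\sum_{x\in S_{3\rho}(z)}|W(x)|\le\int_0^\infty\sum_\rho\frac{\min\{49\rho^2,|E_t|\}}\rho\,dt\le C\int_0^\infty|E_t|^{1/2}dt\le Cr .
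\]
Fix a small $\vartheta>0$. At most $Cr/\vartheta$ terms on the left exceed $\vartheta$. So there is $\rho$ with $cRe^{-Cr}\le\rho\le\vartheta R$ whose term is at most $\vartheta$. Since $\eps\rho\le\vartheta U$, the field \eqref{field} satisfies
\begin{equation}\label{weak}
\sum_{x\in S_{3\rho}(z)\cap\Lambda_0}|g_x|\le(25\beta U+1)\vartheta\rho\qquad\text{for all }z .
\end{equation}

Let $\cM$ be the event that every plus cluster has diameter at most $\rho$. For $z\in\Lambda_0$, let $\cN_z$ be the increasing event that $\sum_{x\in S_\rho(z)}\sigma_x\ge0$ or that $z$ is joined to distance $\rho/3$ by a plus path. Put $\cN=\bigcup_z\cN_z$.

One move adds at most one plus site, so the process cannot leave $\cM$ from a configuration outside $\cN$. Also $\cL\subset\cN$ if $\vartheta$ is small. Indeed, $\rho_+-\delta>1/2+m_*/4$, and disjoint boxes $S_\rho(z)\subset\Lambda_0$ cover all but a fraction $O(\vartheta)$ of $\Lambda$.

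Under $\mu_W(\cdot\mid\cM)$, reveal the spins outside $S_{3\rho}(z)$ and the plus clusters that meet them. The unrevealed region $\Omega$ contains $S_\rho(z)\cap\Lambda_0$. Its law is $\mu^-_{\Omega,g}$ conditioned on a decreasing event. The FKG inequality, \eqref{weak}, (F2) and (F4) give, for small $\vartheta$,
\[
\mu_W(\cN_z\mid\cM)\le e^{2(25\beta U+1)\vartheta\rho}\,\pi^-(\cN_z)\le Ce^{-c\rho}.
\]

Start the process from $\mu_W(\cdot\mid\cM)$. Until it hits $\cN$, it agrees with the stationary process in which jumps out of $\cM$ are suppressed. The total jump rate is at most $CL^2$. Bounding the stationary flux into $\cN$, we obtain
\[
\Pp(\tau\le t)\le(1+CL^2t)\,CL^2e^{-c\rho}.
\]
Since $\rho$ is at least a large multiple of $\log L$, it follows that $\max_\eta\E^W_\eta[\tau]\ge L^{-C}e^{c\rho}$. This is the lower bound.\qed

\section{Conclusions and future work}\label{sec:concl}

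At every fixed subcritical temperature, sparse control changes the nucleation time of the planar lattice gas from exponential to polynomial. When $\eps L$ is bounded, a bounded number of forced exchanges per sweep is enough. For a trap that stays fixed, the best barrier decreases exponentially with the control rate. Both results hold for the full dynamics, with any number of clusters.

Several questions remain. Our lower bound covers fixed traps only, and we do not know the smallest rate at which a general feedback policy achieves polynomial time. We also do not know whether a bounded rate suffices when $\eps L\to\infty$. The two theorems together give the sufficient rate $C\min\{1+\eps L,\log R\}$.

The exponents in the polynomial bounds are not explicit, so the results do not yet give a practical simulation method. It would be useful to find the optimal power of $L$ in Theorem \ref{thm1} and the sharp coefficient of $r$ in Theorem \ref{thm2}.

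Finally, two dimensions are special. In $\Z^d$, a well of radius $n$ and depth $1/n$ has rate of order $n^{d-2}$, so the policy of Theorem \ref{thm1} no longer has bounded rate when $d\ge3$. We leave open whether some other policy of bounded rate can remove the barrier there.

\end{document}
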